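# Multivariate Monotone Regression and Density Estimation at a Point of Discontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution of the isotonic least squares estimator at a discontinuity of a regression function of $d\ge1$ variables, observed on a regular lattice. Along any sequence on which the regression function converges on the scale of the lattice, the estimator converges to an isotonic regression on all of $\mathbb Z^d$, which we show to be well defined. For i.i.d. errors with a finite $d$th moment, nothing is assumed about the set of discontinuities. A finite mean is enough for stationary mixing errors when the jump is across a Lipschitz surface transversal to the coordinate axes, and for all stationary ergodic errors when $d=1$. At a transversal jump, and for i.i.d. data, the nonparametric maximum likelihood estimator of a coordinatewise monotone density converges in the same sense to a functional of a Poisson process.

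*Keywords:* Limit distributions; Multivariate isotonic regression; Density estimation; Discontinuity; Dependence; Percolation

*AMS Subject Classification:* Primary: 62E20, 62G08; Secondary: 62G07, 60K35

## 1 INTRODUCTION

We study least squares regression and maximum likelihood density estimation under coordinatewise monotonicity, close to a jump of the target function. The regression model is

$$y_i=m(i/n)+\epsilon_i,\qquad i\in\{1,\dots,n\}^d, \tag{1}$$

where $m:[0,1]^d\to\mathbb R$ is increasing (that is, nondecreasing) in each coordinate and $\{\epsilon_i\}$ is a stationary field with mean zero. The isotonic regression estimator is defined at the design points by

$$\hat m=\operatorname{argmin}\Big\{\sum_i\big(y_i-v(i/n)\big)^2:\ v\text{ increasing}\Big\}.$$

For $d=1$, limit distributions at continuity points of $m$ go back to Brunk [8] and Wright [21]. They were extended by Anevski and Hössjer [3] and by Mallick, Sarkar and Kuchibhotla [16]. A jump was treated by Anevski and Hössjer [2]. For i.i.d. errors with finite variance they showed that, within distance $O(1/n)$ of the jump, $\hat m$ converges to the slope of the greatest convex minorant of a two-sided random walk. They also indicated extensions to mixing and subordinated Gaussian errors.

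For $d\ge2$, risk bounds are given by Han, Wang, Chatterjee and Samworth [12]. Pointwise asymptotics have been studied for a normalized least squares estimator by Bagchi and Dhar [5], and for block estimators at smooth points by Han and Zhang [13]. Anevski and Pastukhov [4] consider a fixed ordered set. Ren [18] considers additive models, where a random walk limit arises at a critical lattice resolution. We know of no limit distribution for $\hat m$ at a jump when $d\ge2$.

In the present paper we obtain this distribution in every dimension. With i.i.d. errors and a finite $d$th moment, the result covers every increasing $m$ and every interior point. For a jump across a surface transversal to the axes, it holds for mixing errors with only the finite mean needed to define (1).

Next let $t_1,\dots,t_n$ be i.i.d. with an increasing density $f$ on $[0,1]^d$. The nonparametric maximum likelihood estimator (NPMLE) $\hat f$ maximizes $\prod v(t_i)$ over increasing densities $v$. It was characterized by Polonik [17], and global rates were studied by Gao and Wellner [10]. For $d=1$, Poisson limits are known at a jump [2] and at the boundary of the support [6, 15]. We prove a Poisson limit for all $d$ at a transversal jump.

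Section 2 states the results for regression (Theorem 1) and density estimation (Theorem 2). Section 3 develops a common method for comparing two isotonic fits and applies it to both problems. The probabilistic estimates and a counterexample are in the Appendix.

## 2 MAIN RESULTS

Inequalities between vectors are coordinatewise, $[x,z]=\{u:x\le u\le z\}$, $\mathbf 1=(1,\dots,1)$, and $e_1,\dots,e_d$ are the unit vectors. We write $|x|$ for the maximum norm, $B(x,r)$ for its closed balls, and $B_r=B(0,r)$. For $y:\mathbb Z^d\to\mathbb R$ and a finite box $Q$, let $T_Q(y)$ be the least squares projection of $y|_Q$ on the increasing functions. Put $T_R=T_{B_R}$ for integer $R$.

**A1** *The field $\{\epsilon_i\}_{i\in\mathbb Z^d}$ is stationary and ergodic, with $E|\epsilon_0|<\infty$ and $E\epsilon_0=0$.*

Let $\alpha(r)$ be the supremum of $|P(G\cap G')-P(G)P(G')|$ over events $G,G'$ determined by the errors in $B(x,r)$ and $B(x',r)$ respectively, where $|x-x'|\ge3r$.

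**A2** *The sites $i_n\in\mathbb Z^d$ satisfy $i_n/n\to t_0\in(0,1)^d$, and*

$$\mu_n(i):=m\big((i_n+i)/n\big)\to\mu(i)\quad\text{for every }i\in\mathbb Z^d.$$

Here $n$ may run through a subsequence. Since $m$ is bounded, the convergence of $\mu_n$ can always be arranged by passing to a further subsequence. Thus **A2** only records how the lattice is positioned relative to the discontinuities.

The next condition will be applied with $h=m$ or $h=f$.

**A3** [Transversal jump] *There are constants $h_-<h_+$ and $\kappa\in(0,1]$, and a function $g:\mathbb R^d\to\mathbb R$ with $g(t_0)=0$ and*

$$\kappa|v|\le g(t+v)-g(t)\le|v|,\qquad t\in\mathbb R^d,\ v\ge0, \tag{2}$$

*such that $h(t)\to h_\pm$ as $t\to t_0$ within $\{\pm g>0\}$.*

This covers a jump across any $C^1$ surface whose normal at $t_0$ has strictly positive coordinates. It also covers edges and corners formed by such surfaces, since maxima and minima preserve (2). Note that (2) makes $g$ Lipschitz with constant one.

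**THEOREM 1** *Assume **A1**, **A2** and one of the following:*

*(a) $d=1$;*

*(b) $m$ satisfies **A3**, $i_n-nt_0$ is bounded, and $\alpha(r)\to0$ as $r\to\infty$;*

*(c) the errors are i.i.d. and $E|\epsilon_0|^d<\infty$.*

*Then almost surely the finite limit*

$$T(\mu+\epsilon)(i):=\lim_{R\to\infty}T_R(\mu+\epsilon)(i)$$

*exists for every $i\in\mathbb Z^d$, and*

$$\big\{\hat m\big((i_n+i)/n\big)\big\}_{i\in\mathbb Z^d}\ \xrightarrow{\ \mathcal L\ }\ \big\{T(\mu+\epsilon)(i)\big\}_{i\in\mathbb Z^d}$$

*in the sense of finite-dimensional distributions.*

At a jump with $d=1$, $T(\mu+\epsilon)$ is the sequence of slopes of the greatest convex minorant of the two-sided partial sums of $\mu+\epsilon$. Part (a) therefore gives the limit of $\hat m$ found in [2], jointly over sites and without conditions on variance or mixing. The main content is in parts (b) and (c).

In one dimension a jump leads to inconsistency. In higher dimensions this depends on its orientation. Define

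$$\mu_*=\max_j\lim_{s\to\infty}\mu(-se_j),\qquad \mu^*=\min_j\lim_{s\to\infty}\mu(se_j).$$

**COROLLARY 1** *In case (c) of Theorem 1, $\mu_*\le T(\mu+\epsilon)(0)\le\mu^*$ almost surely. If $\epsilon_0$ is unbounded both above and below, then $\mu_*$ and $\mu^*$ are the essential infimum and supremum of $T(\mu+\epsilon)(0)$. For such errors, $\hat m(i_n/n)-m(i_n/n)\to0$ in probability if and only if $\mu_*=\mu^*$.*

At a transversal jump with $i_n-nt_0$ bounded, $\mu_*=m_-$ and $\mu^*=m_+$. In contrast, if $d\ge2$ and $m$ is a step function of its first coordinate, then $\mu_*=\mu^*$, and $\hat m$ is consistent even at the design points next to the jump.

For $d\ge2$, a finite mean is not sufficient in (c). Example 1 in the Appendix shows that the conclusion can fail when $E|\epsilon_0|\log^{d-1}(1+|\epsilon_0|)=\infty$. We do not determine the exact moment threshold for arbitrary $m$.

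We turn to density estimation. Let $\lambda$ be Lebesgue measure, and let $X$ be a counting measure with finitely many atoms in a compact box $Q\subset\mathbb R^d$, none on its boundary. Define $T_Q(X)$ as the smallest maximizer of

$$\int_Q\log v\,dX-\int_Qv\,d\lambda$$

over increasing $v\ge0$.

To see that this is well defined, replace $v(x)$ by $\max\{v(z):z\le x,\ z\text{ an atom}\}$, with $\max\emptyset=0$. This does not decrease the criterion, and it leaves a strictly concave, coercive problem in the values at the atoms. In particular $T_Q(X)$ is of this form and takes finitely many values. Varying a constant factor shows that its integral is $X(Q)$, so $\hat f=n^{-1}T_{[0,1]^d}(\sum\delta_{t_i})$.

**A4** *The density $f$ satisfies **A3** at $t_0\in(0,1)^d$, and $f_n(x):=f(t_0+n^{-1/d}x)\to\mu(x)$ for almost every $x\in\mathbb R^d$.*

Under **A3** this convergence always holds along subsequences. If $g$ is differentiable at $t_0$, it holds along the full sequence, with $\mu(x)=f_\pm$ for $\pm\nabla g(t_0)\cdot x>0$. The value $f_-=0$ is allowed.

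**THEOREM 2** *Let the observations be i.i.d., assume **A4**, and let $N$ be a Poisson process on $\mathbb R^d$ with intensity $\mu$. Then almost surely $T_R(N)$ converges, uniformly on bounded sets, to a finite limit $T(N)$. The samples and $N$ can be constructed on one probability space so that, almost surely,*

$$\sup_{|x|\le R}\big|\hat f(t_0+n^{-1/d}x)-T(N)(x)\big|\to0\quad\text{for every }R.$$

*In particular, the finite-dimensional distributions converge.*

The difficulty for $d\ge2$ is the following. In one dimension, the region where the fit passes from one side of the jump to the other is a short interval, and it is cut off from distant data by the knots of the fit. For $d\ge2$ this region is a layer around an unbounded surface. Distant data might act through a chain of order constraints running along the layer. We exclude this by showing that a set on which two fits differ by a fixed amount would have to grow faster than the space around it.

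## 3 DERIVATION OF LIMIT DISTRIBUTIONS

We treat both problems together. The space is $\mathbb Z^d$ with counting measure $\lambda$, or $\mathbb R^d$ with Lebesgue measure $\lambda$. Lattice data $y$ are identified with the measure $X(S)=\sum_{i\in S}y_i$.

Comparing two minimizers through a volume gain and a boundary cost is familiar from random field models; cf. Aizenman and Wehr [1]. The descent through scales in Lemma 3 is modelled on improvement of flatness arguments for minimal surfaces. Lemma 4 adapts a recursion of Gouéré [11].

A set is *order convex* if it contains $[x,z]$ whenever it contains $x\le z$. A subset $S$ of $U$ is a *lower subset* if $z\in U$ and $z\le x\in S$ imply $z\in S$. Upper subsets are defined symmetrically. The first lemma is classical; cf. [17, 19].

**LEMMA 1** *Let $\theta=T_Q(X)$. Then $X(S)\ge b\lambda(S)$ for every lower subset $S$ of $\{\theta\ge b\}$, and $X(S)\le a\lambda(S)$ for every upper subset $S$ of $\{\theta\le a\}$.*

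*Proof* Let $S$ be such a lower subset, and put $S_v=S\cap\{\theta=v\}$. Since $\theta$ has finitely many values, $\theta-t1_{S_v}$ is increasing for small $t>0$. Differentiating either criterion at $t=0$ gives $X(S_v)\ge v\lambda(S_v)$. Now sum over $v$. For upper subsets use $\theta+t1_{S_v}$. In the density problem the value $v=0$ needs no variation, since $\{\theta=0\}$ contains no atom. □

Consider two sequences of fits, $\theta_n=T_{Q_n}(X_n)$ and $\theta'_n=T_{Q'_n}(X'_n)$, whose boxes eventually contain every bounded set. For $a<b$, define the order convex set

$$D_n=\{x\in Q_n\cap Q_n':\ \theta_n(x)\ge b,\ \theta'_n(x)\le a\}.$$

For $A\subset D_n$ let

$$A^-=\{z\in Q_n:\theta_n(z)\ge b,\ z\le x\text{ for some }x\in A\},$$
$$A^+=\{z\in Q'_n:\theta'_n(z)\le a,\ z\ge x\text{ for some }x\in A\}.$$

Both sets contain $A$, and Lemma 1 gives

$$X_n(A^-)\ge b\lambda(A^-),\qquad X'_n(A^+)\le a\lambda(A^+). \tag{3}$$

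We first control how far $A^\pm$ extend beyond $A$. A *scale* is a number $s\in\{1,2,4,\dots\}$. Below we declare certain scales *exceptional* at $x$, in such a way that

$$\text{for each }M,\text{ only finitely many }s\text{ are exceptional at some point of }B_{Ms}. \tag{4}$$

Given a minimal scale $r_*$, let $w(x)$ be the least scale $r\ge r_*$ such that no $s\ge r$ is exceptional at $x$. By (4),

$$w_R:=\sup_{B_R}w<\infty,\qquad w_R=o(R). \tag{5}$$

We say that $w$ *confines* $(D_n)$ if, for every $R$ and all large $n$,

$$\{x\}^-\cup\{x\}^+\subset D_n\cap B(x,w(x))\quad\text{for all }x\in D_n\cap B_R. \tag{6}$$

To prove (6), it suffices to show that no point of $D_n$ at distance exactly $w(x)$ from $x$ is comparable with $x$. Indeed, for large $n$ the ball in (6) lies in both boxes, so the points of $\{x\}^-$ inside it belong to $D_n$. If $z\in\{x\}^-$ lies outside it, then $z\vee(x-w(x)\mathbf 1)$ is a point of $\{x\}^-$ at distance exactly $w(x)$. The same applies to $\{x\}^+$.

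We establish confinement in two settings. The first allows any monotone signal on the lattice. A *diagram* is a finite order convex subset $Y$ of $\mathbb Z^d$ with a least or a greatest element, called its root. A diagram with $p$ points lies within distance $p$ of its root. Write $\bar\epsilon(Y)$ for the average of the errors over $Y$.

**A5** [Averages over diagrams] *For every $M$, the maximum of $|\bar\epsilon(Y)|$ over diagrams $Y\subset B_{Mp}$ with $p$ points tends to zero as $p\to\infty$.*

Differences of sums over segments show that **A5** implies $\max_{B_R}|\epsilon_i|=o(R)$. In this setting take $r_*=2$. Call $s$ exceptional at $x$ if $|\epsilon_x|>s$, or if $B(x,s)$ contains a diagram with at least $s/4$ points and $|\bar\epsilon(Y)|\ge(b-a)/3$. Then (4) holds.

**LEMMA 2** *Assume **A5**. Let $X_n=\mu_n+\epsilon$ and $X'_n=\mu'_n+\epsilon$, where $\mu_n,\mu'_n$ are increasing and converge pointwise to the same bounded function $\mu$. Then:*

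*(i) for all $x$ and $j$, the limit points of $\theta_n(x)$ lie between $\lim_{r\to\infty}\mu(x-re_j)$ and $\lim_{r\to\infty}\mu(x+re_j)$;*

*(ii) $w$ confines $(D_n)$.*

*Proof* (i) Put $k=x+re_j$. The set $Y=\{i\le k:\theta_n(i)\ge\theta_n(x)\}$ is a diagram with $p>r$ points, contained in $B_{|x|+2p}$. Lemma 1 gives $\theta_n(x)\le\mu_n(k)+\bar\epsilon(Y)$. Let first $n$ and then $r$ tend to infinity, using **A5**. The lower bound is symmetric.

(ii) Suppose that $u\le v$ are points of $D_n$, one of them being $x\in B_R$, and that $|v-u|=r=w(x)$. The point $k=v\wedge(u+\frac r2\mathbf 1)$ is at distance $r/2$ from both. The diagrams

$$Y=\{i\le k:\theta_n(i)\ge b\},\qquad Y'=\{i\ge k:\theta'_n(i)\le a\}$$

contain $[u,k]$ and $[k,v]$ respectively, so each has more than $r/2$ points. By Lemma 1,

$$b\le\mu_n(k)+\bar\epsilon(Y),\qquad a\ge\mu'_n(k)+\bar\epsilon(Y').$$

For large $n$ we have $|\mu_n-\mu'_n|\le(b-a)/3$ on $B_{R+w_R}$. Hence one of the two averages is at least $(b-a)/3$ in absolute value. If the corresponding diagram has $p$ points, it lies in $B(x,2p)$. The scale $s\in[2p,4p)$ is then exceptional at $x$, although $s\ge w(x)$. This is a contradiction. □

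The second setting is a transversal jump, in either space. For a signed measure $W$, let $\|W\|_Q$ be the supremum of $|W(S)|$ over order convex $S\subset Q$.

**A6** [Transversal sequence] *There are $h_-<h_+$, numbers $\ell_n\to\infty$, increasing functions $\mu_n$ on $Q_n$, functions $g_n$ satisfying (2), and signed measures $W_c$ for rational $c\in(h_-,h_+)$, such that*

$$\|X_n-\mu_n\lambda\|_{Q_n}=o(\ell_n^d),\qquad \|W_c\|_{B_R}=o(R^d). \tag{7}$$

*Moreover, for each such $c$ and each $\gamma>0$ there is $\rho>0$ such that, for large $n$, $B_{\rho\ell_n}\subset Q_n$ and the following hold on $B_{\rho\ell_n}$:*

$$h_--\gamma\le\mu_n\le h_++\gamma,$$
$$\mu_n\le c\ \text{ and }\ X_n\le c\lambda+W_c\quad\text{where }g_n<0,$$
$$\mu_n\ge c\ \text{ and }\ X_n\ge c\lambda+W_c\quad\text{where }g_n>0.$$

For rational $a<b$ in $(h_-,h_+)$, put

$$c=\frac{a+b}2,\qquad\beta=\frac\kappa8,\qquad\eta=\frac{b-a}4\Big(\frac\beta8\Big)^d.$$

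Take a scale $r_*\ge2/\beta$, and call $s$ exceptional at $x$ if $\|W_c\|_{B(x,s)}>\eta s^d$. Then (4) follows from (7).

**LEMMA 3** *Let both sequences satisfy **A6** with the same $h_\pm$, $\kappa$ and $W_c$, and suppose that $g_n-g'_n\to0$ uniformly on bounded sets. Then:*

*(i) for every $R$, $h_-\le\liminf_n\inf_{B_R}\theta_n$ and $\limsup_n\sup_{B_R}\theta_n\le h_+$;*

*(ii) $w$ confines $(D_n)$.*

*Proof* (i) Suppose that $\theta_n(R\mathbf 1)\ge h_++2\gamma$. Put $k=\lfloor\rho\ell_n\rfloor\mathbf 1$ and $S=\{z\le k:\theta_n(z)\ge h_++2\gamma\}$. On $S$ we have $\mu_n\le h_++\gamma$, so Lemma 1 and (7) give $\gamma\lambda(S)=o(\ell_n^d)$. Since $S\supset[R\mathbf 1,k]$, this is impossible for large $n$. The lower bound is symmetric.

(ii) Fix $x\in B_R$ and put $U=\{\theta_n\ge b\}$. Let $r_n$ be the scale in $(\rho\ell_n/8,\rho\ell_n/4]$. We show by downward induction that, for large $n$ uniformly in $x$,

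$$g_n>-\beta r\quad\text{on }U\cap B(x,r) \tag{8}$$

for all scales $r$ with $w(x)\le r\le r_n$.

Suppose (8) fails at $z$. Put

$$k=z+\lfloor\beta r/2\rfloor\mathbf 1,\qquad S=\{u\in U:u\le k\}.$$

By (2), $g_n(k)<0$. Hence $g_n<0$ and $\mu_n\le\mu_n(k)\le c$ on $S$. Also $S\supset[z,k]$, so by Lemma 1,

$$\lambda(S)\ge(\beta r/4)^d,\qquad X_n(S)\ge b\lambda(S). \tag{9}$$

For $r=r_n$ this contradicts (7), because $(b-c)\lambda(S)\le\|X_n-\mu_n\lambda\|_{Q_n}$. This starts the induction.

Now let $r<r_n$, and assume (8) at scale $2r$. We claim that $S\subset B(k,r/4)$. Otherwise $S$ contains a point $u$ with $|k-u|=r/4$. This point lies in $U\cap B(x,2r)$, and (2) gives $g_n(u)<-\kappa r/4=-2\beta r$, contrary to the induction hypothesis.

Thus $S\subset B(x,2r)$. Since $2r$ is not exceptional at $x$, **A6** and (9) give

$$2\eta(2r)^d=(b-c)(\beta r/4)^d\le(b-c)\lambda(S)\le W_c(S)\le\eta(2r)^d.$$

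This contradiction proves (8).

Symmetrically, $g'_n<\beta r$ on $\{\theta'_n\le a\}\cap B(x,r)$. Take $r=w(x)$, and take $n$ so large that $|g_n-g'_n|\le1$ on $B_{R+w_R}$. The oscillation of $g_n$ on $D_n\cap B(x,r)$ is then at most $2\beta r+1<\kappa r$. By (2), this set cannot contain two comparable points at distance $r$. □

On the lattice we use these constructions with random errors, taking $W_c=\epsilon$ in the second. In both, the event that $s$ is exceptional at $x$ is determined by the errors in $B(x,s)$, in a translation invariant way.

Given a scale $K\ge r_*$, call a site $x$ *bad* if $w(x)>K$, and *good* otherwise. At a good site $|\epsilon_x|\le\max(K,\eta K^d)$, where $\eta$ is relevant only in the second construction. A *bad path* is a sequence of bad sites with consecutive distances at most $2K$.

**LEMMA 4** *Assume **A1**, that $\alpha(r)\to0$, and that (4) holds almost surely. Then there is a nonrandom $K$ such that, with $r_j=2K\cdot16^j$,*

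$$P\big(\text{a bad path joins }B_{r_j}\text{ to the complement of }B_{2r_j}\big)\to0\quad\text{as }j\to\infty.$$

The proof is in the Appendix. The next two theorems show that a confined set $D_n$ must leave every bounded region.

**THEOREM 3** *On $\mathbb Z^d$, let $w$ be given by either construction, with (4) holding almost surely. Assume **A1**, and that $d=1$ or $\alpha(r)\to0$. Let $\mu$ be bounded and nonrandom, and put $y=\mu+\epsilon$. Then the following holds almost surely. Whenever $X_n$ and $X'_n$ converge pointwise to $y$ and $w$ confines $(D_n)$, each site belongs to only finitely many $D_n$.*

*Proof* Suppose that $x_0$ belongs to infinitely many $D_n$. Along a subsequence, $1_{D_n}$ converges pointwise to $1_D$, where $D$ is order convex and contains $x_0$. By (6), comparable points $x,z\in D$ satisfy $|x-z|\le w(x)$.

Let $A\subset D$ be finite. By (6), for large $n$ the sets $A^-$ and $A^+$ consist exactly of the points of $D$ lying below, respectively above, some point of $A$. Passing to the limit in (3) and combining the two inequalities gives

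$$(b-a)\lambda(A)\le\sum_{A^-\setminus A}(y_i-b)+\sum_{A^+\setminus A}(a-y_i). \tag{10}$$

If $d=1$, then $D\subset B(x_0,w(x_0))$, and the choice $A=D$ is a contradiction.

For $d\ge2$, take $K$ from Lemma 4. There is a nonrandom $H$ such that $|y_i-a|\le H$ and $|y_i-b|\le H$ at all good sites. Put $q=(b-a)/(2H)$, and choose an integer $M$ with $(1+q)^M\ge32^{2d}$.

Call $j$ *regular* if there is no $z\in r_j\mathbb Z^d\cap B_{9Mr_j}$ for which a bad path joins $B(z,r_j)$ to the complement of $B(z,2r_j)$. The number of such $z$ does not depend on $j$, so $P(j\text{ is regular})\to1$. By Markov's inequality, the probability that at least half of $1,\dots,J$ are regular tends to one. Almost surely this therefore happens for infinitely many $J$. This event does not depend on the sequences of fits.

Let $j$ be regular, $r=r_j$ and $\rho\le8Mr$. Let $F$ be the union of $B_\rho$ and all bad paths that start within distance $2K$ of $B_\rho$. Regularity gives $F\subset B_{\rho+3r}$. By construction, every site outside $F$ and within distance $2K$ of $F$ is good.

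Take $A=D\cap F$, and let $z\in A^\pm\setminus A$ be comparable with $x\in A$. A monotone nearest neighbour path from $x$ to $z$ stays in $D$. Its first site $k$ outside $F$ is good, so $|z-k|\le w(k)\le K$. Thus $z$ lies outside $F$ but within distance $K+1\le2K$ of it. Consequently $z$ is good and belongs to $B_{\rho+4r}\setminus B_\rho$.

With $V(\rho)=\lambda(D\cap B_\rho)$, inequality (10) now yields

$$(b-a)V(\rho)\le2H\big(V(\rho+4r)-V(\rho)\big),$$

that is, $V(\rho+4r)\ge(1+q)V(\rho)$. Applying this $M$ times gives

$$V(8Mr_j)\ge32^{2d}\,V(4Mr_j)\quad\text{for every regular }j.$$

The intervals $[4Mr_j,8Mr_j]$ are disjoint, $V$ is increasing, and $V(\rho)\ge1$ for $\rho\ge|x_0|$. Hence there is $C>0$ such that $V(8Mr_J)\ge C\,32^{dJ}$ for infinitely many $J$. But $V(8Mr_J)\le\lambda(B_{8Mr_J})=O(16^{dJ})$, a contradiction. □

For counting measures, positivity takes the place of Lemma 4.

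**THEOREM 4** *On $\mathbb R^d$, let $N$ be a counting measure with $N(B_R)=O(R^d)$. Suppose that on each bounded set $X_n=X'_n=N$ for all large $n$. If $0<a<b$, and $w$ satisfies (5) and confines $(D_n)$, then each bounded set meets only finitely many $D_n$.*

*Proof* Suppose that $x_n\in D_n\cap B_{R_0}$ along a subsequence, and put $V_n(\rho)=N(D_n\cap B_\rho)$. Since $\theta_n(x_n)\ge b>0$, the set $\{x_n\}^-$ contains an atom. By (6), $V_n(R_0+w_{R_0})\ge1$ for large $n$.

Fix $R$ and write $\bar w=w_{2R}$. Let $\rho+2\bar w\le2R$ and $A=D_n\cap B_\rho$. For large $n$, uniformly in such $\rho$, (6) gives $A^+\subset D_n\cap B_{\rho+\bar w}$ and $(A^+)^-\subset D_n\cap B_{\rho+2\bar w}$. Applying (3) twice,

$$V_n(\rho+2\bar w)\ge N\big((A^+)^-\big)\ge b\lambda(A^+)\ge\frac ba\,N(A^+)\ge\frac ba\,V_n(\rho).$$

Choose $M$ with $(b/a)^M\ge2^{d+1}$. By (5), there is $R_1\ge R_0+w_{R_0}$ such that $2Mw_{2R}\le R$ for all $R\ge R_1$. For each such $R$ we obtain $V_n(2R)\ge2^{d+1}V_n(R)$ for large $n$. Therefore $N(B_{2^JR_1})\ge2^{(d+1)J}$ for every $J$, contradicting $N(B_R)=O(R^d)$. □

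We can now prove the main results. Lemmas 5 and 6 are in the Appendix.

*Proof (Theorem 1)* Put $Q_n=\{1,\dots,n\}^d-i_n$. By stationarity, $\hat m((i_n+\cdot)/n)$ has the same distribution as $T_{Q_n}(\mu_n+\epsilon)$. We call the latter the *estimator sequence*, and we call $T_R(\mu+\epsilon)$, $R=1,2,\dots$, the *reference sequence*. Fix a realization outside the null sets of Lemmas 5 and 6 and of Theorem 3, where these apply, for all relevant rational $a<b$.

In cases (a) and (c), **A5** holds by Lemma 6. Let each of $\theta_n,\theta'_n$ be a subsequence of one of the two sequences. Both are bounded at each site by Lemma 2(i). Suppose that $\theta_n(x)-\theta'_n(x)\not\to0$. After passing to a subsequence, and interchanging the two if necessary, there are rational $a<b$ with $x\in D_n$ for all $n$. This contradicts Lemma 2(ii) and Theorem 3.

Comparing two subsequences of the reference sequence shows that it is Cauchy, so $T(\mu+\epsilon)$ exists. Comparing it with the estimator sequence shows that the latter has the same limit.

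In case (b), put $g_n(x)=ng((i_n+x)/n)$. These functions satisfy (2), and $g_n(0)$ is bounded. Every subsequence thus has a further subsequence converging uniformly on bounded sets to some $g_\infty$ satisfying (2). By **A3** and monotonicity, $m_-\le\mu\le m_+$, and $\mu=m_\pm$ where $\pm g_\infty>0$.

By **A3** and Lemma 5(i), the estimator sequence satisfies **A6** with $\ell_n=n$ and $W_c=\epsilon$. The reference sequence satisfies it with $\ell_R=R$ and any limit point $g_\infty$.

Now repeat the comparison with Lemma 3 in place of Lemma 2. By Lemma 3(i) all limit points lie in $[m_-,m_+]$, so $a$ and $b$ can be taken in $(m_-,m_+)$. Using one fixed $g_\infty$ shows that the reference sequence converges. Every subsequence of the estimator sequence has a further subsequence along which $g_n$ converges. Comparing this with the reference sequence, equipped with that limit $g_\infty$, shows that it tends to $T(\mu+\epsilon)$.

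In all cases the estimator sequence converges almost surely at every site, which proves the theorem. □

*Proof (Corollary 1)* The bounds follow from Lemma 2(i). Let $a<a'<\mu^*$. The set $\{i\ge0:\mu(i)\le a'\}$ is finite. By **A5**, the sum of $\mu+\epsilon-a$ over a diagram with least element $0$ therefore tends to $+\infty$ with its size, uniformly over such diagrams. Taking the infimum over them,

$$Z=\inf_Y\sum_{i\in Y\setminus\{0\}}\big(\mu(i)+\epsilon_i-a\big)>-\infty\quad\text{almost surely.}$$

Since $Z$ is independent of $\epsilon_0$, which is unbounded above, the event $\mu(0)+\epsilon_0-a+Z>0$ has positive probability. On this event $T_R(\mu+\epsilon)(0)>a$ for all $R$. Otherwise the diagram $\{i\ge0:T_R(\mu+\epsilon)(i)\le a\}$ would violate Lemma 1.

Hence the essential supremum is $\mu^*$, and the essential infimum is treated symmetrically. The last assertion follows because $m(i_n/n)\to\mu(0)\in[\mu_*,\mu^*]$. □

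*Proof (Theorem 2)* Put $Q_n=n^{1/d}([0,1]^d-t_0)$ and set $f_n=0$ outside $Q_n$, so that $\int f_n\,d\lambda=n$. We take the increasing version $\mu=\limsup f_n$.

Let $\Pi$ be a unit rate Poisson process on $\mathbb R^d\times(0,\infty)$. For $\phi\ge0$, let $N[\phi]$ count the locations $x$ of the points $(x,u)\in\Pi$ with $u\le\phi(x)$. Define $N=N[\mu]$ and $X_n=N[\tau_nf_n]$, where $\tau_n$ is the smallest number for which the total count is $n$.

The points $(x,u/f_n(x))$ with $f_n(x)>0$ form a Poisson process with intensity $f_n(x)\,dx\,dv$. Hence $X_n$ is the counting measure of an i.i.d. sample with density $f_n/n$, and $n\tau_n$ has the $\Gamma(n,1)$ distribution. Changing variables, we may therefore take

$$\hat f(t_0+n^{-1/d}x)=T_{Q_n}(X_n)(x).$$

By exponential tail bounds and the Borel–Cantelli lemma, $\tau_n\to1$ almost surely.

On a fixed bounded set, $\tau_nf_n\le f_++1$ for large $n$. Only finitely many points $(x,u)$ of $\Pi$ over that set lie below this level, and almost surely each satisfies $\tau_nf_n(x)\to\mu(x)\ne u$. Thus $X_n=N$ on each bounded set for large $n$.

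Put $g_n(x)=n^{1/d}g(t_0+n^{-1/d}x)$, $\ell_n=n^{1/d}$ and $W_c=N[c]-c\lambda$. Lemma 5(ii) and (iii) give (7). By **A3**, for small $\rho$ and large $n$, the following holds on $B_{\rho\ell_n}$: both $f_n$ and $\tau_nf_n$ are at most $c$ where $g_n<0$, and at least $c$ where $g_n>0$. Since $N[\phi]$ is monotone in $\phi$, the estimator sequence satisfies **A6** with $\mu_n=f_n$.

For each limit point $g_\infty$ of $(g_n)$, **A4** and monotonicity give $\mu=f_\pm$ where $\pm g_\infty>0$. So the reference sequence $T_R(N)$ also satisfies **A6**, with $\ell_R=R$ and the same $W_c$.

Compare two subsequences as in case (b) above. If their difference does not tend to zero uniformly on some bounded set, Lemma 3(i) provides rational $f_-<a<b<f_+$ such that this set meets infinitely many $D_n$, after an interchange if necessary. As $a>0$, this contradicts Lemma 3(ii) and Theorem 4. The existence of $T(N)$ and the convergence of the estimator follow as before, now uniformly on bounded sets. □

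## 4 APPENDIX

*Proof (Lemma 4)* For a scale $r\ge2K$, let $G(z,r)$ be the event that there is a path in $B(z,3r)$, with steps at most $2K$, from $B(z,r)$ to the complement of $B(z,2r)$, each of whose sites has an exceptional scale in $[K,r)$. This event is determined by the errors in $B(z,4r)$. Put

$$\pi(r)=P(G(0,r)),\qquad\psi(r)=P(w_{48r}>r).$$

By (5), $\psi(r)\to0$. Note that $\psi$ does not depend on $K$.

Suppose that $G(0,16r)$ occurs and $w_{48r}\le r$. Then all exceptional scales along the path are smaller than $r$. Choose $z_1,z_2\in r\mathbb Z^d\cap B_{48r}$ within distance $r$ of its two endpoints, so that $|z_1-z_2|\ge14r$. Following the path from either end until it first leaves $B(z_l,2r)$ shows that both $G(z_1,r)$ and $G(z_2,r)$ occur. There are at most $C=97^{2d}$ pairs $(z_1,z_2)$, and so

$$\pi(16r)\le C\pi(r)^2+e(r),\qquad e(r):=C\alpha(4r)+\psi(r)\to0.$$

Furthermore $\pi(2K)\le P(w_{2K}>K)$, which tends to zero as $K\to\infty$. Choose $K$ so that $\pi(2K)\le1/(2C)$ and $e(r)\le1/(4C)$ for all $r\ge2K$. By induction, $\pi(r_j)\le1/(2C)$ for every $j$. Then $\pi(r_{j+1})\le\pi(r_j)/2+e(r_j)$, which implies $\pi(r_j)\to0$. The probability in the lemma is at most $\pi(r_j)+\psi(r_j)$. □

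The next lemma is a standard bracketing argument for monotone sets; cf. Steele [20]. We use the multiparameter ergodic theorem in the following form: for an integrable stationary ergodic field, the averages over the dilates of a fixed box converge almost surely to the mean. For boxes with a corner at the origin see [14, Section 6.2]. Other boxes follow by inclusion and exclusion.

**LEMMA 5** *The following hold almost surely.*

*(i) Under **A1**, $\|\epsilon\|_{B_R}=o(R^d)$.*

*(ii) If $N$ is a Poisson process with bounded intensity $\phi$, then $\|N-\phi\lambda\|_{B_R}=o(R^d)$.*

*(iii) If $P_n$ is the empirical measure of $n$ i.i.d. observations with density $f$ on $[0,1]^d$, then $\|P_n-f\lambda\|_{[0,1]^d}\to0$, however the samples for different $n$ are coupled.*

*Proof* Let $W$ be the signed measure in question, and divide the cube into $L^d$ congruent cells. The cells form at most $dL^{d-1}$ diagonals in the direction $\mathbf 1$. An order convex set $S$ contains every cell of a diagonal that lies strictly between two cells meeting $S$. Thus all but at most $2dL^{d-1}$ cells are contained in $S$ or disjoint from it. (In particular $S$ is Lebesgue measurable.) It follows that

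$$|W(S)|\le\sum_{I}|W(I)|+\max_{\mathcal I}\sum_{I\in\mathcal I}|W|(I),$$

where $I$ runs over the cells and $\mathcal I$ over families of at most $2dL^{d-1}$ cells.

Divide by the volume of the cube and keep $L$ fixed. The first term tends to zero. The upper limit of the second is at most

$$\frac{2dE|\epsilon_0|}L,\qquad\frac{4d\sup\phi}L,\qquad2\sup_{\lambda(A)\le2d/L}\int_Af\,d\lambda$$

in the three cases respectively. In (i) this follows from the ergodic theorem for $\epsilon$ and $|\epsilon|$. In (ii) and (iii) it follows from exponential bounds for Poisson and binomial variables and the Borel–Cantelli lemma. Now let $L\to\infty$. □

For the last lemma we need the following count. For $d\ge2$, the number of lower subsets of $\{0,1,2,\dots\}^d$ with $p$ points is at most $\exp(C_dp^{1-1/d})$. This is due to Bhatia, Prasad and Arora [7]; see also [9, Theorem 1.5].

**LEMMA 6** *Under **A1**, in cases (a) and (c) of Theorem 1, **A5** holds almost surely.*

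*Proof* For $d=1$, diagrams are intervals, and the ergodic theorem gives the claim. Let $d\ge2$, so that $E\epsilon_0^2<\infty$. Fix $M$ and $\delta>0$, and put $\nu=\delta/(2d+4)$.

The moment assumption gives $\sum_iP(|\epsilon_i|>\gamma|i|)<\infty$ for every $\gamma>0$. Hence $\max_{B_{Mp}}|\epsilon_i|\le\nu p$ for all large $p$, almost surely. On $B_{Mp}$ we then have $|\epsilon_i-\xi_i|\le\zeta_i$, where

$$\xi_i=\epsilon_i1\{|\epsilon_i|\le p^{1/(4d)}\},\qquad\zeta_i=|\epsilon_i|1\{p^{1/(4d)}<|\epsilon_i|\le\nu p\}.$$

We have $E\xi_0\to0$. For a fixed diagram $Y$ with $p$ points, Hoeffding's inequality gives

$$P\Big(\Big|\sum_{i\in Y}(\xi_i-E\xi_i)\Big|>\delta p\Big)\le2\exp\big(-\tfrac12\delta^2p^{1-1/(2d)}\big).$$

There are at most $2(2Mp+1)^d\exp(C_dp^{1-1/d})$ such diagrams in $B_{Mp}$, so the union bound is summable in $p$.

A diagram with $p$ points and root $k$ is contained in

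$$\Gamma_k=\Big\{i:\prod_j(1+|i_j-k_j|)\le p\Big\},\qquad\lambda(\Gamma_k)\le2^dp(1+\log p)^{d-1}.$$

Put $t=\log p/(2\nu p)$, so that $e^{t\zeta_i}\le p^{1/2}$. Using $e^u\le1+u+u^2e^u$ for $u\ge0$, we get

$$\log E\exp\Big(t\sum_{\Gamma_k}\zeta_i\Big)\le\lambda(\Gamma_k)\big(tp^{-1/(4d)}+t^2p^{1/2}\big)E\epsilon_0^2\to0.$$

Therefore $P(\sum_{\Gamma_k}\zeta_i>\delta p)=O(e^{-t\delta p})=O(p^{-d-2})$. This remains summable after a union bound over the $O(p^d)$ roots.

By the Borel–Cantelli lemma, $|\bar\epsilon(Y)|\le3\delta$ for all diagrams $Y\subset B_{Mp}$ with $p$ points, once $p$ is large. Since $\delta$ and $M$ are arbitrary, **A5** follows. □

**EXAMPLE 1** Let $d\ge2$ and $m(t)=1-1\{t\le t_0\}$. Take i.i.d. errors with mean zero, $\epsilon_0\ge-1/4$ and $E|\epsilon_0|\log^{d-1}(1+|\epsilon_0|)=\infty$. Shift the lattice so that $\lfloor nt_0\rfloor$ is the origin, and let $\theta_n$ be the fit.

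For $k\le0$ put $v(k)=\lambda([k,0])$. For a fixed positive integer $\rho$, the number of $k\le-\rho\mathbf 1$ with $v(k)\le u$ is of order $u\log^{d-1}u$ as $u\to\infty$. By the second Borel–Cantelli lemma, there is almost surely such a $k$ with $\epsilon_k>v(k)$.

Outside the lower orthant we have $y_i-1/2\ge1/4$. So the sum of $y_i-1/2$ over any diagram with least element $k$ is at least $\epsilon_k-3v(k)/4>0$. Lemma 1 then gives $\theta_n(-\rho\mathbf 1)\ge\theta_n(k)>1/2$ for large $n$.

Consequently, if $\rho_n\to\infty$ slowly enough and $i_n=\lfloor nt_0\rfloor-\rho_n\mathbf 1$, then $P(\hat m(i_n/n)>1/2)\to1$. On the other hand, **A2** holds with $\mu=0$, and $T_R(\epsilon)(0)\to0$ by Lemma 5(i) and the argument for Lemma 3(i). The conclusion of Theorem 1 thus fails.
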